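# Regression Analysis: Likelihood and Error on a Single Design

Claude

*Autonomous unpublished manuscript*

**Abstract** Grechuk and Zabarankin showed that a likelihood function and an error measure rank all regression residuals alike only if the density is an asymmetric exponential power density and the error measure is an asymmetric $\mathcal L^p$-norm. This work assumes only that error minimizers maximize the likelihood, for all responses, in *one fixed* linear model with an intercept, $d$ coefficients, and $n>d$ observations. For positive densities differentiable at zero, the conclusion about the density holds if and only if the design lies outside an explicit exceptional class. Every design with $n>2d$ lies outside it. For positive densities that are merely measurable, the only additional possibility on a non-exceptional design is quantile regression. For small $d/n$, the normalized log-density is then within relative error $O(d/n)$ of an asymmetric Laplace one, with a constant depending on the density, and this order is sharp. The proofs rest on a result for arbitrary densities: in a model with a free intercept and scale, every scale-equivariant maximum likelihood estimator minimizes an asymmetric, possibly one-sided, $\mathcal L^p$ criterion with $p\in[0,\infty]$.

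**Keywords** regression · likelihood · error measure · scale equivariance · quantile regression

## 1 Introduction

Regression coefficients can be chosen to make the residuals as likely as possible or as small as possible. Gauss [9] arrived at the normal distribution by asking when the first principle reproduces least squares. Rockafellar et al. [17] gave the second principle a general form by measuring residuals with an *error measure*, a convex positively homogeneous functional that need not be symmetric; see [11] for a recent survey.

Grechuk and Zabarankin [12] asked which error measures $\mathcal E$ and probability density functions (PDFs) $f$ generate each other through the log-likelihood and entropy maximization. Their answer is

$$\mathcal E(Z)=\|Z_{a,b}\|_p,\tag{1a}$$

$$f(t)=C\exp(-\kappa\,t_{a,b}^p),\tag{1b}$$

where $t_{a,b}=a\max\{t,0\}+b\max\{-t,0\}$, the constants $a,b,C,\kappa$ are positive, and $1\leqslant p<\infty$. As in [12], these two families are denoted by $\mathscr E$ and $\mathscr P$. The central result, [12, Proposition 4], says that no other pair gives the same regression solution. Its proof starts from the representation

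$$\mathcal E(Z)=h(\mathbb E[-\ln f(Z)]),\qquad h\text{ strictly increasing},\tag{2}$$

so "the same solution" there amounts to the same ranking of *all* residuals. Agreement of the solutions in a given regression model is a much weaker property, and it does not imply (2).

Characterizations that use only the solutions are classical for the location model. Gauss's theorem on the sample mean was proved under weaker regularity assumptions by Teicher [18] and Findeisen [8], and for one sample size $n\geqslant3$ by Azzalini and Genton [2]. The median characterizes the Laplace distribution for $n=4$ [13] but not for $n=3$ [10]. Buczolich and Székely [5] treated weighted averages of order statistics. Duerinckx et al. [7] showed that a smooth PDF with an invertible score is determined among smooth PDFs, up to a power, by its estimator for a large enough sample size; see also [3]. In these works, the estimator, its form, or a reference density is given in advance. Bellini et al. [4] derived power losses from homogeneity of the estimator, but for regular convex losses and with homogeneity required over all distributions.

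This work fixes one design with an intercept and leaves both the estimator and the PDF unknown. It shows that a positive PDF, differentiable at zero, whose likelihood is maximized by the minimizers of some error measure must belong to $\mathscr P$, unless the design is *exceptional*. Every exceptional design admits a counterexample. The distinction is partly arithmetic: a straight-line fit at the points $0,1,3$ forces (1b), whereas a fit at $0,1,2$ does not. This work also treats PDFs without any smoothness and recovers the error measure (1a) from regressions through the origin.

Section 2 describes scale-equivariant maximum likelihood estimators. Section 3 classifies the designs that force (1b). Section 4 treats non-smooth PDFs and the recovery of the error measure. Section 5 concludes, and Appendix A contains the proofs.

## 2 Likelihood function, error measures, and equivariant estimators

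Identify $\mathbb R^n$ with the random variables (r.v.'s) on $n$ equally likely outcomes, and let $\mathbf 1=(1,\dots,1)$. An *error measure* is a lower semicontinuous, convex, positively homogeneous function $\mathcal E:\mathbb R^n\to[0,\infty]$ that vanishes exactly at $0$ and is finite at constants [17]. Law invariance is not assumed. A *PDF* is an everywhere defined measurable function $f:\mathbb R\to[0,\infty)$ with integral 1. It is *positive* if it has no zeros. Membership in $\mathscr P$ means that (1b) holds at every point.

A regression model is described by its set $M\subset\mathbb R^n$ of fitted vectors. For a response $y\in\mathbb R^n$, the two regression problems are

$$\max_{\mu\in M}\ \prod_{i=1}^nf(y_i-\mu_i),\tag{3}$$

$$\min_{\mu\in M}\ \mathcal E(y-\mu).\tag{4}$$

We say that $f$ and $\mathcal E$ *agree on* a subspace $M$ if, for every $y$, the optimal value in (4) is finite and every solution of (4) solves (3).

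We say that $f$ is *equivariant on* $M$ if there are nonempty sets $\mathcal B(y)$ of solutions of (3) such that $\mathcal B(\lambda y)=\lambda\mathcal B(y)$ for all $y$ and all $\lambda\geqslant0$. Agreement implies equivariance, with $\mathcal B(y)$ the solution set of (4). Equivariance also covers agreement with non-convex homogeneous criteria, such as least trimmed squares.

For weights $a,b\in(0,\infty]$, with $\infty\cdot0=0$, define

$$\Phi_p(z)=\begin{cases}a\,\#\{i:z_i>0\}+b\,\#\{i:z_i<0\},&p=0,\\ \sum_i(z_i)_{a,b}^p,&0<p<\infty,\\ \max_i\,(z_i)_{a,b},&p=\infty.\end{cases}\tag{5}$$

**Proposition 1** *Let $\emptyset\ne M\ne\mathbb R^n$ satisfy $\lambda M+c\mathbf 1\subset M$ for all $\lambda\geqslant0$ and $c\in\mathbb R$. Let $f$ be any PDF that is equivariant on $M$, with sets $\mathcal B(y)$. Then there are $p\in[0,\infty]$ and $a,b\in(0,\infty]$, not both infinite, such that for every $y$, each $\mu\in\mathcal B(y)$ minimizes $\Phi_p(y-\mu)$ over $M$.*

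*Proof* See Appendix A.1.

Proposition 1 does not require a linear model. Its invariance condition holds for isotonic regression and for every model of the form $\beta_0+\beta_1\phi(x;\gamma)$.

## 3 Exceptional designs

A *design with intercept* is a subspace $L\subset\mathbb R^n$ of dimension $d<n$ that contains $\mathbf 1$. It represents the column space of the design matrix.

Call $L$ *exceptional* if there is a $q>1$ such that $L^\perp$ has a basis of vectors with pairwise disjoint supports whose nonzero entries all lie in $\{\pm q^k:k\in\mathbb Z\}$.

**Proposition 2** *For a design with intercept $L$, the following are equivalent:*

*(a) every positive PDF that is differentiable at $0$ and equivariant on $L$ belongs to $\mathscr P$;*

*(b) every positive PDF that is differentiable at $0$ and agrees on $L$ with some error measure belongs to $\mathscr P$;*

*(c) $L$ is not exceptional.*

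*If $L$ is exceptional, there is a continuously differentiable, strictly log-concave, positive PDF outside $\mathscr P$ for which the unique solution of (3) is always the least squares fit.*

*Proof* See Appendix A.2.

**Example 1 (typical designs)** A nonzero vector in $L^\perp$ has at least two nonzero entries, so an exceptional design satisfies $2(n-d)\leqslant n$. Thus no design with $n>2d$ is exceptional. If any $d$ rows of the design matrix are linearly independent, such a vector has at least $d+1$ nonzero entries, and $n\geqslant d+2$ is enough.

**Example 2 (three observations)** For a straight-line fit at $0,s,1$ with $0<s<1$, the space $L^\perp$ is spanned by $(1-s,-1,s)$. The design is exceptional exactly when $\ln s/\ln(1-s)$ is rational. This is the case for $s=1/2$ and $s=(\sqrt5-1)/2$, but not for $s=1/3$.

The intercept matters here. If $L\perp\mathbf 1$, a normal PDF with any mean leads to least squares.

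## 4 Generalizations

### 4.1 Non-smooth densities

For a positive PDF with maximum at $0$, let

$$\rho(t)=\ln\frac{f(0)}{f(t)},\qquad\theta=\min_\pm\ \sup_h\frac{\rho(\pm h)}{\rho(h)+\rho(-h)}\in(0,1],$$

where $h>0$ ranges over the points at which the denominator is nonzero. For even $f$, $\theta=1/2$. Agreement on a design with intercept forces a maximum at $0$, as the response $y=0$ shows.

**Proposition 3** *Let a positive PDF $f$ agree with an error measure $\mathcal E$ on a design with intercept $L$.*

*(a) There is $\mathcal E_0\in\mathscr E$ such that, for every $y$, each solution of (4) with $\mathcal E$ also solves (4) with $\mathcal E_0$.*

*(b) If $L$ is not exceptional, then either $f\in\mathscr P$ with $p>1$, or $\mathcal E_0$ can be chosen with $p=1$, which is quantile regression [14].*

*(c) If $\mathcal E_0$ can be chosen with $p=1$ and $\varepsilon=8d/(\theta n)<1$, then there are $a^*,b^*\in(0,\infty)$, depending only on $f$, such that*

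$$|\rho(t)-t_{a^*,b^*}|\leqslant\varepsilon\rho(t),\qquad t\in\mathbb R.\tag{6}$$

*In particular, a positive PDF that agrees with some error measure on each of a sequence of designs with intercept satisfying $d/n\to0$ belongs to $\mathscr P$.*

*Proof* See Appendix A.3.

**Example 3 (group medians)** Fit a separate constant to each of $d$ groups of size $2k+1$, $k\geqslant1$, and let $f(t)\propto(1+|t|)e^{-(k+1)|t|}$. Then $k<|\rho'(t)|<k+1$ for $t\neq0$. Moving a fitted constant a distance $\tau$ from its group median increases $k+1$ terms of $\sum_i\rho(y_i-\mu_i)$ by more than $k\tau$ each. It decreases each of the other $k$ terms in the group by less than $(k+1)\tau$. Hence (3) and $\mathcal L^1$-regression have the same unique solution, although $f\notin\mathscr P$.

So differentiability at $0$ cannot be dropped from Proposition 2. Moreover, $\rho(t)/t$ runs from $k$ to $k+1$ on $(0,\infty)$, so (6) requires $\varepsilon\geqslant1/(2k+1)=d/n$. For even PDFs, the bound in (c) is therefore sharp up to a factor of 16.

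### 4.2 Recovery of the error measure

Designs with intercept cannot identify $\mathcal E$ itself. For instance, $\sigma(Z)+|\mathbb E[Z]|$, where $\sigma$ is the standard deviation, is not in $\mathscr E$ but gives least squares on all of them; compare [17]. Regressions through the origin with one regressor do identify it.

**Proposition 4** *Let $n\geqslant2$, and let a positive PDF $f$ agree with an error measure $\mathcal E$ on every one-dimensional subspace of $\mathbb R^n$. Then $\mathcal E$ and $f$ are given by (1a) and (1b) with the same $a,b,p$.*

*If $\mathcal E$ is a law-invariant error measure on $\mathcal L^r$, $1\leqslant r<\infty$, over an atomless probability space, and this hypothesis holds for infinitely many $n$, then (1a) holds on all of $\mathcal L^r$.*

*Proof* See Appendix A.4.

## 5 Conclusions

The characterization of $\mathscr P$ in [12] does not need the two regression criteria to rank residuals alike. For positive PDFs differentiable at zero, agreement of solutions on one design with intercept suffices exactly when the design is not exceptional (Proposition 2). Without differentiability, quantile regression is the only further possibility on such designs, and the freedom it leaves is of order $d/n$ (Proposition 3). Regressions through the origin determine both members of the pair (Proposition 4). A classification of single designs without intercept is not attempted here.

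## A Proofs of Propositions 1–4

Functions of a real variable act on vectors entrywise, $\operatorname{supp}z=\{i:z_i\ne0\}$, and $e_j$ is the $j$th coordinate vector.

### A.1 Proof of Proposition 1

Since $0\in\mathcal B(0)$ and $M$ contains the constants, $f(t)^n\leqslant f(0)^n$ for all $t$. Hence $\rho=\ln(f(0)/f)$ takes values in $[0,\infty]$, and $\rho(0)=0$. By integrability of $f$, every set $\{\rho\leqslant N\}$ has finite measure. Put $F(z)=\sum_i\rho(z_i)$.

Let $K$ be the cone of residuals $z=y-\mu$ with $y\in\mathbb R^n$ and $\mu\in\mathcal B(y)$. Call $z'=y-\mu'$, $\mu'\in M$, a *rival* of $z$. Then

$$F(z)\leqslant F(z'),\tag{7}$$

and $\lambda z'+c\mathbf 1$ is a rival of $\lambda z$ for all $\lambda\geqslant0$ and $c\in\mathbb R$. Each $z$ is its own rival.

Let $H$ be the set of all entries of vectors in $K$. Since $M\ne\mathbb R^n$, $K\ne\{0\}$. After a reflection, we may assume that $H=\mathbb R$ or $H=[0,\infty)$. For $s>0$, let $g(s)=\rho(s)+\rho(-s)$ in the first case and $g(s)=\rho(s)$ in the second. If $\rho$ is bounded on bounded subsets of $H$, define

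$$p=\inf\Big\{q:\int_1^\infty g(s)s^{-q-1}\,ds<\infty\Big\},\qquad\inf\emptyset=\infty.$$

Otherwise, put $p=\infty$. Since $g\geqslant1$ outside a set of finite measure, $p\geqslant0$.

*Case $p<\infty$.* We average dilations of $\rho$ with weights that are nearly powers, a device in the spirit of Patterson [15]. Let

$$\omega_k(s)=s^{-p-1}\min\{s^{1/k},T_ks^{-1/k}\},\qquad J_k=\int_1^\infty g(s)\omega_k(s)\,ds.$$

By the definition of $p$, $J_k$ is finite and tends to $\infty$ with $T_k$. Choose $T_k$ so that $J_k\geqslant k$. For $t=\pm\tau\in H$, $\tau>0$, set

$$\rho_k(t)=\frac1{J_k}\int_1^\infty\rho(\lambda t)\omega_k(\lambda)\,d\lambda=\frac1{J_k}\int_\tau^\infty\rho(\pm s)\,\tau^{-1}\omega_k(s/\tau)\,ds.$$

The ratio $\tau^{-1}\omega_k(s/\tau)/\omega_k(s)$ lies between $\tau^{p-1/k}$ and $\tau^{p+1/k}$. Also, the integral of $\rho(\pm s)\omega_k(s)$ between $1$ and $\tau$ is bounded in $k$. Pass to a subsequence along which $J_k^{-1}\int_1^\infty\rho(\pm s)\omega_k(s)\,ds\to c_\pm$ for the signs occurring in $H$. These limits sum to 1, and

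$$\rho_k(\pm\tau)\to\rho_\infty(\pm\tau):=c_\pm\tau^p.$$

Put $\rho_\infty(0)=0$. For finitely many $s_i,t_j\in H$, it follows that

$$\sum_i\rho(\lambda s_i)\leqslant\sum_j\rho(\lambda t_j)\ \ \forall\lambda>0\quad\Longrightarrow\quad\sum_i\rho_\infty(s_i)\leqslant\sum_j\rho_\infty(t_j).\tag{8}$$

If $H=[0,\infty)$, then (7) and (8) prove the assertion with $a=1$ and $b=\infty$. If $H=\mathbb R$, some $z\in K$ has a positive entry, and it has a rival with only negative entries. By (8), $c_+>0$ implies $c_->0$. The converse is symmetric, so both are positive. Then $\sum_i\rho_\infty(z_i)$ has the form (5) with finite weights, and the assertion follows again.

*Case $p=\infty$.* Choose $N\geqslant1$ such that $S=\{\rho\leqslant N\}$ has positive measure. By continuity of translations in $\mathcal L^1$, for every sufficiently small $z$ there is $c$ with $z+c\mathbf 1\in S^n$. By (7), $\rho\leqslant nN$ on a neighborhood of $0$ in $H$.

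For $k\geqslant1$, let $I_k$ be the largest interval with $0\in I_k\subset H$ on which $\rho\leqslant n^kN$. Its length $\ell_k$ is positive and finite. (This construction is valid for every $p$.) Applying (7) to $\lambda z$ and $\lambda z'$ for all $\lambda\in[0,1]$ gives

$$z'\in I_k^n\quad\Longrightarrow\quad z\in I_{k+1}^n.\tag{9}$$

For a fixed nonzero $z\in K$, the vector $\ell_kz/(3\max_i|z_i|)$ has a rival in $I_k^n$. Hence $I_{k+1}\supset H\cap[-c\ell_k,c\ell_k]$ for some $c>0$ independent of $k$. If $\liminf\ell_{k+1}/\ell_k>1$, then $\rho$ would be bounded by a polynomial on $H$, contrary to $p=\infty$.

Thus $\ell_{k+1}/\ell_k\to1$ along a subsequence. Along a further subsequence, the endpoints of both $I_k/\ell_k$ and $I_{k+1}/\ell_k$ converge to $-B\leqslant0\leqslant A$, where $A+B=1$. By (9), $z'\in(-B,A)^n$ implies $z\in[-B,A]^n$.

The same conclusion holds for $z'\in[-B,A]^n$. Indeed, use the rival $\lambda z'+(1-\lambda)\frac{A-B}2\mathbf 1$ of $\lambda z$ and let $\lambda\uparrow1$. By homogeneity, $\Phi_\infty(z)\leqslant\Phi_\infty(z')$ with $a=1/A$ and $b=1/B$.

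For later use, note that $A,B>0$ when $H=\mathbb R$, since every small $z\in K$ has a rival in $[-B,A]^n$. ∎

### A.2 Proof of Proposition 2

Let $f$ be positive and equivariant on $L$, and keep the notation of A.1. The cone $K$ meets every coset of $L$, and the rivals of $z$ form the coset $z+L$. Write $W=L^\perp$ and $m=n-d$. Every nonzero vector of $W$ has entries of both signs.

The function $\rho$ is now locally bounded on $H$. Indeed, given $R$, choose $N$ so that $\{t\in[-R,R+1]:\rho(t)>N\}$ has measure less than $1/n$. Every $z\in K\cap[-R,R]^n$ then has a rival $z+c\mathbf 1$, $c\in[0,1]$, at which $F\leqslant nN$.

We regularize by integration, as is usual for functional equations [1]. For a smooth PDF $\eta$ with compact support in $(0,\infty)$, let

$$\rho_\eta(t)=\int\rho(\lambda t)\eta(\lambda)\,d\lambda.$$

This function is nonnegative, vanishes at $0$, is smooth on $H\setminus\{0\}$, and satisfies (7) in place of $\rho$. It tends to $\infty$ as $|t|\to\infty$, because the sublevel sets of $\rho$ have finite measure. Put $\psi=\rho_\eta'$.

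For $z\in K$, first-order optimality gives $\sum_{i\in\operatorname{supp}z}\psi(z_i)l_i=0$ for every $l\in L$ supported in $\operatorname{supp}z$. Equivalently,

$$\text{there is }v\in W\text{ with }v_i=\psi(z_i)\text{ for all }i\in\operatorname{supp}z.\tag{10}$$

Let $\pi_i(w)=w_i$ be the coordinate functionals on $W$, and let $U=\{i:\pi_i\ne0\}$. The indicator vector $\mathbf 1_U$ belongs to $L$.

Choose one representative from each proportionality class of nonzero $\pi_i$. These span $W^*$. If they are independent, the dual basis of $W$ has pairwise disjoint supports; call this the *split case*. Otherwise there is a minimal linear relation

$$\sum_{i\in D}c_i\pi_i=0,\qquad|D|\geqslant3,\quad c_i\ne0,\tag{11}$$

among pairwise non-proportional functionals. In that case, fix $j\in D$ and choose $w^0,w^1\in W$ with $w^0_j=0$, $w^0_i\ne0$ for $i\in D\setminus\{j\}$, and $w^1_j\ne0$.

**Lemma 1** *If $H=[0,\infty)$, then $p\leqslant1$.*

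*Proof* Fix a nonzero $z\in K$. Comparing $\lambda z$ with $\lambda z-\mathbf 1$ gives

$$\sum_{i\in\operatorname{supp}z}[\rho(\lambda z_i)-\rho(\lambda z_i-1)]\leqslant n\rho(-1).$$

Integrate over $\lambda\in[\lambda_0,\Lambda]$, where $\lambda_0z_i\geqslant1$ on $\operatorname{supp}z$. The integrals telescope, leaving

$$\sum_{i\in\operatorname{supp}z}z_i^{-1}\int_{\Lambda z_i-1}^{\Lambda z_i}\rho(s)\,ds=O(\Lambda).$$

Thus $\int_{s-1}^s\rho=O(s)$, which gives $p\leqslant1$. ∎

**Lemma 2** *If $p=\infty$, then $L$ is exceptional, and $K$ is the set of optimal residuals for some $\Phi_2$ with finite weights.*

*Proof* By Lemma 1, $H=\mathbb R$, so $A,B>0$. Since $\rho$ is finite, the terms common to both sides of (7) can be cancelled. The derivation of (9) and the subsequent limit then show that every $z\in K$ satisfies

$$\max_{i\in\operatorname{supp}l}(z_i)_{a,b}\leqslant\max_{i\in\operatorname{supp}l}(z_i+l_i)_{a,b}\qquad\forall\,l\in L\setminus\{0\}.\tag{12}$$

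This is an asymmetric form of Rice's strict approximation [16].

At most one point of a coset satisfies (12). If $z$ and $z+l$ both did, the two maxima would be equal, while the maximum for $z+l/2$ would be strictly smaller. Since $K$ meets every coset, (12) characterizes $K$.

Let $\chi(u)$ equal $A$, $0$, or $-B$ according as $u>0$, $u=0$, or $u<0$. For $w,w'\in W$ and $0<s<t$, define

$$z_i=t\chi(w_i)\ \text{ if }w_i\ne0,\qquad z_i=s\chi(w'_i)\ \text{ if }w_i=0.$$

This vector satisfies (12). If $l$ does not vanish on $\operatorname{supp}w$, then $w\cdot l=0$ gives an index with $w_il_i>0$, at which $(z_i+l_i)_{a,b}>t$. If $l$ vanishes on $\operatorname{supp}w$ but not on $\operatorname{supp}w'$, the same argument applies with $w'$ and $s$. Otherwise $z$ vanishes on $\operatorname{supp}l$.

Suppose (11) holds, and take $w=w^0$, $w'=\pm w^1$. By (10),

$$c_j\psi(sA)=c_j\psi(-sB)=-\sum_{i\in D\setminus\{j\}}c_i\psi(t\chi(w^0_i)),\qquad0<s<t.$$

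Then $\psi$ is constant on $\mathbb R\setminus\{0\}$, although $\rho_\eta\to\infty$ in both directions. So we are in the split case.

Take a basis vector $w$, put $w'=0$, and choose $t$ with $\psi(tA)\ne0$. By (10), $\psi(t\chi(w_i))$ is proportional to $w_i$ on $\operatorname{supp}w$. Hence $w$ has a single positive value $\alpha$ and a single negative value $-\gamma$, with $\gamma/\alpha=-\psi(-tB)/\psi(tA)$. Using $-w$ gives the same expression for $\alpha/\gamma$. Thus $\alpha=\gamma$, and $L$ is exceptional.

Finally, the optimal residuals for $\Phi_2$ with weights $\sqrt a,\sqrt b$ are the vectors $z_i=|u_i|\chi(u_i)$, $u\in W$. Since $|u_i|$ is constant on the support of each basis vector, the argument above, applied to each support, verifies (12). These vectors meet every coset, so they form $K$. ∎

For $1<p<\infty$, the weights are finite by Lemma 1. Write $\rho_0(t)=t_{a,b}^p$ and $\psi_0=\rho_0'$. Each coset contains exactly one minimizer of $\Phi_p$, so Proposition 1 gives $K=\psi_0^{-1}(W)$.

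**Lemma 3** *If $1<p<\infty$ and $L$ is not exceptional, then $\psi$ is a constant multiple of $\psi_0$ for every $\eta$.*

*Proof* As in [7], consider $G=\psi\circ\psi_0^{-1}$. It is smooth on $\mathbb R\setminus\{0\}$.

Suppose (11) holds. By (10), $\sum_{i\in D}c_iG(u_i)=0$ for every $u\in W$ with no zero entry in $D$. Differentiating in $u$ gives $\sum_{i\in D}c_iG'(u_i)\pi_i=0$. By minimality of (11), the numbers $G'(u_i)$, $i\in D$, are equal.

Any two of these coordinates range over a dense subset of $\mathbb R^2$. Hence $G'$ is a constant $\kappa$, and $G(t)=\kappa t+\gamma_\pm$ for $\pm t>0$. Comparing $u=w^0\pm\epsilon w^1$ for small $\epsilon$ gives $\gamma_+=\gamma_-=:\gamma$. For $u\in W$ with support $U$, (10) now yields $\gamma\mathbf 1_U\in W\cap L$, so $\gamma=0$.

In the split case, apply (10) to $z=\psi_0^{-1}(tw)$, where $w$ is a basis vector and $t\ne0$. It shows that $G(t)/t$ is unchanged when $t$ is multiplied by a ratio of two nonzero entries of $w$. Let $\Gamma$ be the multiplicative group generated by all these ratios, over all basis vectors.

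Since $L$ is not exceptional, the absolute values of the elements of $\Gamma$ lie in no group $q^{\mathbb Z}$, so they are dense in $(0,\infty)$. The group $\Gamma$ contains their squares and a negative number. It is therefore dense in $\mathbb R\setminus\{0\}$, and $G(t)/t$ is constant by continuity. ∎

**Lemma 4** *Suppose that $K=\psi_0^{-1}(W)$ for some finite $p>1$ and $a,b>0$, and that $\psi$ is a multiple of $\psi_0$ for every $\eta$. Then $\rho=\kappa\rho_0$ at every point, for some $\kappa>0$.*

*Proof* We have $\rho_\eta(t)=\kappa_\eta\rho_0(t)+\delta_\pm$ for $\pm t>0$, with $\delta_\pm\geqslant0$. Take $z\in K$ with support $U$, and let $c$ be its smallest positive entry. The rival $z-c\mathbf 1_U$ has fewer positive entries than $z$ and equally many negative ones. Scaling both vectors to $0$ in (7) for $\rho_\eta$ gives $\delta_+=0$. Similarly, $\delta_-=0$.

As $\eta$ concentrates at 1, $\rho_\eta\to\rho$ locally in $\mathcal L^1$ away from $0$. Hence, for some $\kappa$, the function $r=\rho-\kappa\rho_0$ vanishes almost everywhere and at $0$. Integrability of $f$ gives $\kappa>0$.

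Fix $t\ne0$ and a vector $z\in K$ with $k\geqslant1$ entries equal to $t$. For almost every $\lambda>0$, comparison of $\lambda z$ with $\lambda z+(1-\lambda)t\mathbf 1$ reads

$$\kappa\Phi_p(\lambda z)\leqslant\kappa\Phi_p(\lambda z+(1-\lambda)t\mathbf 1)+k\,r(t).$$

Letting $\lambda\to1$ gives $r(t)\geqslant0$. Next, compare $z$ with $z+c\mathbf 1$ and let $c\to0$ outside a null set. This gives $\sum_ir(z_i)\leqslant0$, so $r(t)=0$. ∎

**Lemma 5** *If $p\leqslant1$ and $f$ is differentiable at $0$, then $L$ is exceptional.*

*Proof* Since $f$ has a maximum at $0$, both $\rho(t)$ and $\rho_\eta(t)$ are $o(|t|)$ there. With $\psi(0)=0$, first-order optimality gives $\psi(z)\in W$ for all $z\in K$.

Let $z\in K$ be nonzero. For some $\lambda>0$, $\psi(\lambda z)$ is a nonzero vector of $W$ supported in $\operatorname{supp}z$. Also, $\sum_i\psi(\lambda z_i)=0$ for all $\lambda>0$, so $\sum_{i\in\operatorname{supp}z}\rho_\eta(\lambda z_i)/z_i$ is constant in $\lambda$. Since $\rho_\eta\to\infty$, the vector $z$ has entries of both signs. In particular, $a$ and $b$ are finite.

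If $p=0$, a point $z\in K\cap(e_j+L)$ with $j\in U$ would satisfy $a+b\leqslant\Phi_0(z)\leqslant a$. Thus $0<p\leqslant1$.

Let $Q\subset W^*$ be the convex hull of all $\pi_i/a$ and $-\pi_i/b$. It contains $0$ and has $m$ linearly independent vertices. Each such vertex $v$ equals $\sum_iy_i\pi_i$ for some $y=e_j/a$ or $y=-e_j/b$. Take $z\in K\cap(y+L)$. Then $\Phi_p(z)\leqslant1$, and hence $\Phi_1(z)\leqslant1$.

The identity $v=\sum_iz_i\pi_i$ therefore represents $v$ as a convex combination of $0$, the $\pi_i/a$ with $z_i>0$, and the $-\pi_i/b$ with $z_i<0$. Since $v$ is a vertex, $\pi_i\in\{av,-bv\}$ for all $i\in\operatorname{supp}z$.

Consequently, a nonzero vector of $W$ supported in $\operatorname{supp}z$ can be scaled to have entries in $\{0,1,-b/a\}$. Independent vertices give disjoint supports. The resulting $m$ vectors form a basis of $W$ of the required kind. ∎

Lemmas 1–5 prove (c)⇒(a), and (a)⇒(b) is immediate. Now let $L$ be exceptional, with number $q$ and basis $w^{(1)},\dots,w^{(m)}$. Define

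$$\xi(t)=t\,\big(1+\epsilon\sin(2\pi\log_q|t|)\big),\qquad\xi(0)=0.$$

For small $\epsilon>0$, $\xi$ is continuous and strictly increasing. The PDF $f(t)\propto\exp(-\int_0^t\xi)$ is continuously differentiable and strictly log-concave. It is not in $\mathscr P$, because $\xi(t)/t$ is bounded and non-constant on $(0,\infty)$.

A least squares residual has the form $z=\sum_kt_kw^{(k)}$. Since $\xi(\pm q^jt)=\pm q^j\xi(t)$, we have $\xi(z)=\sum_k\xi(t_k)w^{(k)}\in W$. So the least squares fit is the unique solution of (3). This proves the last assertion and (b)⇒(c). ∎

### A.3 Proof of Proposition 3

Let $\mathcal B(y)$ be the solution set of (4). For $p=\infty$, parts (a) and (b) follow from Lemma 2. For $1<p<\infty$, they follow from Proposition 1 and Lemmas 1, 3, and 4. It remains to show that, for $p\leqslant1$, all points of $K$ are optimal for one $\Phi_1$ with finite weights.

*Case $p=1$.* Only $b=\infty$ needs attention. By linear programming duality, an optimal $z\geqslant0$ admits $u\in W$ with $u_i\leqslant a$ for all $i$ and $u_i=a$ on $\operatorname{supp}z$. Choose one $u$ for each of the finitely many supports. The same vectors certify optimality for every finite $b$ that exceeds all $|u_i|$. Thus an infinite weight in $\Phi_1$ can always be replaced by a finite one.

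*Case $p<1$.* No nonzero $l\in L$ is supported in $\operatorname{supp}z$ for $z\in K$. For $p>0$, such an $l$ would make $\Phi_p(z+\tau l)$ strictly concave near $\tau=0$. For $p=0$, moving along $l$ or $-l$ until an entry first vanishes would decrease $\Phi_0$.

Hence $|\operatorname{supp}z|\leqslant m$, and each set $K\cap(y+L)$ is finite. It is also convex, so it is a single point $z(y)$.

The optimal value of (4) is a finite convex function of $y$, hence continuous. Since $\mathcal E$ is lower semicontinuous and bounded below by a positive multiple of a norm, $K$ is closed and $z(y)$ is locally bounded. Therefore $z(y)$ is continuous. It suffices to treat the points with $|\operatorname{supp}z(y)|=m$, since this holds for all $y$ outside finitely many proper subspaces.

Fix such a point $z$, with support $S$, and let $O$ be the set of vectors with the same sign pattern. The set $K\cap O$ is closed in $O$. It is also open in $O$. Indeed, if $z'\in O$ is near a point of $K\cap O$, then $\operatorname{supp}z(z')$ contains $S$ and so equals $S$. The vector $z(z')-z'\in L$ is then supported in $S$, hence zero. By connectedness, $O\subset K$.

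Restriction to the coordinates outside $S$ is a bijection on $L$. Call $l\in L$ an *edge* if its only nonzero entry outside $S$ is $l_j=\pm1$, and put $T=\{i\in S:z_il_i<0\}$. We claim that

$$\sum_{i\in T}\rho(-\lambda l_i)\leqslant\rho(\lambda l_j),\qquad\lambda>0.\tag{13}$$

Choose $z'\in O$ with $z'_i=-\lambda l_i$ on $T$ and with $\rho(z'_i+\lambda l_i)-\rho(z'_i)<\epsilon$ on $S\setminus T$. The latter is possible, since otherwise $\rho$ would grow at least linearly on a half-line in $H$, contrary to $p<1$. Now use $F(z')\leqslant F(z'+\lambda l)$ and let $\epsilon\to0$.

Next we find weights $a',b'$, common to the finitely many sign patterns and edges, such that

$$\sum_{i\in T}(-l_i)_{a',b'}\leqslant(l_j)_{a',b'}.\tag{14}$$

If $H=[0,\infty)$, we take $b'=\infty$, so only edges with $l_j\in H$ matter. For $p>0$, (8) and (13) give $\sum_{i\in T}(-l_i)_{a,b}^p\leqslant(l_j)_{a,b}^p$. Subadditivity of $x^p$ yields (14) with $(a',b')=(a,b)$.

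For $p=0$, (8) and (13) give $\Phi_0((-l_i)_{i\in T})\leqslant\Phi_0(l_j)$. Also, by (13), $\lambda l_j\in I_1$ implies $-\lambda l_i\in I_1$ for each $i\in T$, with $I_1$ as in A.1. There are three subcases.

- If $a=b$, then $|T|\leqslant1$, and (14) holds when $-1/b'$ and $1/a'$ are the endpoints of $I_1$.
- If $a<b$, a nonempty $T$ is of one of two kinds. Either $T=\{i\}$ and $-l_i$ has the sign of $l_j$, in which case $|l_i|\leqslant1$; or $l_j=-1$ and $-l_i>0$ throughout $T$. In both cases, (14) holds with $a'=1$ and sufficiently large $b'$.
- The case $a>b$ is symmetric.

By (14), the directional derivative at $z$ of $\Phi_1$ with weights $a',b'$ is nonnegative along every edge. Each $l\in L$ is a nonnegative combination of edges that uses one sign for each $j\notin S$, and the derivative is additive on such combinations. So $z$ minimizes $\Phi_1$ on $z+L$. Replace an infinite weight as in the case $p=1$, and pass to all $y$ by continuity. This proves (a) and (b).

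*Proof of (c).* Let $a,b$ be the weights of $\mathcal E_0$. Take a vertex $u$ of $W\cap[-b,a]^n$, and put $I=\{i:-b<u_i<a\}$. No nonzero vector of $W$ is supported in $I$, so $L'=\{l\in L:l_i=0\text{ on }I\}$ has dimension $d-|I|$.

On $L'$, the functionals $l\mapsto u_il_i$, $i\notin I$, sum to zero and have no common zero except $0$. They therefore positively span the dual of $L'$. By Steinitz's theorem (see [6]), a finite set that positively spans a $k$-dimensional space has a subset of at most $2k$ elements that does so. Let $I'$ index such a subset. Then $P=I\cup I'$ has $n_0\leqslant2d$ elements.

Let $z$ vanish on $P$ and satisfy $u_iz_i\geqslant0$ for all $i$. For $l\in L$,

$$\Phi_1(z+l)\geqslant u\cdot(z+l)=u\cdot z=\Phi_1(z).$$

Equality requires $l\in L'$ and $u_il_i\geqslant0$ on $I'$, hence $l=0$. Thus $z$ is the unique minimizer in its coset, and $z\in K$.

Let $n_\pm$ count the indices outside $P$ with $\pm u_i>0$. Fix $h>0$ and $s,t\geqslant0$, and write

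$$\Delta_+(s)=\rho(s+h)-\rho(s),\qquad\Delta_-(t)=\rho(-t-h)-\rho(-t),\qquad R=\rho(h)+\rho(-h).$$

Give the two groups of entries the values $s+h$ and $-t$, and compare with the shift by $-h$. Then give them the values $s$ and $-t-h$, and compare with the shift by $h$. Inequality (7) yields

$$-n_0\rho(h)\leqslant n_+\Delta_+(s)-n_-\Delta_-(t)\leqslant n_0\rho(-h).\tag{15}$$

At $s=t=0$, this gives $n_+R\leqslant n\rho(-h)$ and $n_-R\leqslant n\rho(h)$. Since $n_++n_-+n_0=n$ and $h$ is arbitrary, $n_\pm\geqslant\theta n-2d>3\theta n/4$. Also, $\max\{n_+,n_-\}>3n/8$. Hence $nn_0/(n_+n_-)\leqslant\varepsilon$.

Comparing (15) at $s$ and at $0$ now gives

$$|\Delta_+(s)-\rho(h)|\leqslant\frac{n_0R}{n_+}\leqslant\frac{nn_0}{n_+n_-}\rho(h)\leqslant\varepsilon\rho(h).$$

Sum these increments along progressions of step $h$. Since $\rho$ is bounded on $[0,h]$, the number $a^*=\limsup_{s\to\infty}\rho(s)/s$ satisfies $|a^*h-\rho(h)|\leqslant\varepsilon\rho(h)$. It is finite, and it is positive because $\varepsilon<1$ and $\rho(h)>0$ for some $h>0$. The same argument with $b^*=\limsup_{s\to\infty}\rho(-s)/s$ proves (6).

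If $d/n\to0$, the designs are eventually non-exceptional by Example 1. Either the first alternative in (b) occurs, or (6) holds with $\varepsilon\to0$. In both cases $f\in\mathscr P$. ∎

### A.4 Proof of Proposition 4

The convex cone $\{\mathcal E<\infty\}$ meets every affine line. It therefore lies in no half-space and equals $\mathbb R^n$. Agreement on $\mathbb R\mathbf 1$ gives $\rho\geqslant0$.

Let $z\neq0$ and $u\in\partial\mathcal E(z)$. For $l\perp u$ and $\lambda>0$, the point $\lambda z$ minimizes $\mathcal E$ on $\lambda z+\mathbb Rl$. Hence

$$F(\lambda z)\leqslant F(\lambda z+l),\qquad\lambda>0,\quad l\perp u.\tag{16}$$

Take $z=\pm\mathbf 1$ and fix a nonzero $l\perp u$. Then $\rho(\pm\lambda)\leqslant\sum_{i\in\operatorname{supp}l}\rho(\pm\lambda+cl_i)$ for every $c$. The measure argument at the start of A.2 shows that $\rho$ is locally bounded on $\mathbb R$. So $\rho_\eta$ is smooth on $\mathbb R\setminus\{0\}$ and also satisfies (16).

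If $z$ has no zero entry, (16) implies $\psi(\lambda z)\in\mathbb Ru$ for all $\lambda>0$. Taking $z=(s,t,\dots,t)$ gives

$$\psi(\lambda s)\psi(t)=\psi(s)\psi(\lambda t),\qquad s,t\ne0.$$

Fix $t$ with $\psi(t)\ne0$. Then $\psi(\lambda s)=C(\lambda)\psi(s)$, where $C$ is continuous and multiplicative, so $C(\lambda)=\lambda^{p-1}$ for some real $p$. Since $\rho_\eta$ is bounded near $0$ and tends to $\infty$ in both directions, $p>0$ and $\psi$ is the derivative of $t_{a,b}^p$ for some $a,b>0$.

The gradients of $\mathcal E$ and $\Phi_p^{1/p}$ are thus parallel almost everywhere. By Euler's identity, their logarithmic gradients are equal. Both functions are locally Lipschitz in each open orthant, so their ratio is constant there, and by continuity it is constant on $\mathbb R^n\setminus\{0\}$. Convexity gives $p\geqslant1$.

After rescaling $a$ and $b$, $\mathcal E$ is (1a). Its parameters are determined by $\mathcal E$, so they do not depend on $\eta$. If $p>1$, Lemma 4 with $L=\mathbb R\mathbf 1$ gives (1b).

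Let $p=1$, and let $s,t$ have the same sign. The points $se_1+te_2$ and $(s+t)e_1$ both minimize $\mathcal E$ on the line through them, so $\rho(s)+\rho(t)=\rho(s+t)$. Being nonnegative, $\rho$ is linear on each half-line. The same reasoning for $e_1/a$ and $-e_2/b$ gives $\rho(1/a)=\rho(-1/b)$, and (1b) follows.

For the last assertion, $p$ is determined by $f$, while $a=\mathcal E(1)$ and $b=\mathcal E(-1)$. So the parameters do not depend on $n$. By law invariance, we may write $Z=q(V)$, where $V$ is uniform on $(0,1)$ and $q$ is the quantile function of $Z$.

Let $Z_n=\mathbb E[Z\mid\lfloor nV\rfloor]$, so that $Z_n\to Z$ in $\mathcal L^r$. The r.v. $Z_n$ is the average of the copies of $Z$ obtained by shifting $V$ cyclically within each of the $n$ cells. Convexity and lower semicontinuity give $\mathcal E(Z_n)\leqslant\mathcal E(Z)$, and hence $\mathcal E(Z_n)\to\mathcal E(Z)$. The same holds for the functional (1a), which coincides with $\mathcal E$ at $Z_n$ for infinitely many $n$. ∎
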